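# Consistent Anomaly Localization under Arbitrary Sensor Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly localization asks which sensors are responsible for a difference between a reference dataset and a target dataset. Existing consistency guarantees describe the data by a graph, so they cover only faults that alter a pairwise quantity. In this paper, we prove guarantees for an arbitrary reference distribution and for arbitrary, possibly colluding, faults. We assume that sensors fail at random positions, that the faults remain detectable after a little noise is added, and that a predictor of each sensor from the others has been fitted accurately on the reference data.

When $s=o(\sqrt d)$ of the $d$ sensors fail, solving $d$ classification problems yields a list of $O(s)$ sensors that contains every detectable fault. Exact recovery follows in polynomial time under an expansion condition. If faulty sensors do not read other sensors, an identifiability margin alone suffices, with $O(\log d)$ target samples. The list still contains almost all faults for every $s=o(d)$ when the predictor error is $\exp(-Cs^2/d)$. We show that this exponent is optimal for predictor-based methods, and that no short list exists for worst-case positions.

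## 1 Introduction

After a monitoring system raises an alarm, someone must decide which sensors to inspect. Anomaly localization is the problem of making this decision from past healthy data and current data.

Idé et al. [2] approached the problem by comparing two dependency graphs. Hara et al. [1] gave the first consistency results. They showed that an NP-hard sparsest subgraph problem recovers the healthy sensors under an identifiability margin, and that a convex quadratic program does so under an additional spectral condition. A later nonparametric version [3] compares all two-dimensional marginals. As its authors note, it misses changes that appear only among three or more sensors. Kulinski et al. [4] avoid graphs by testing the conditional distribution of each sensor given the others, and Barrabés et al. [5] train a network to localize shifts. We know of no guarantee that these last two methods recover several faulty sensors under general dependence.

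This leaves the question behind [1] open for general data: is efficient and consistent localization possible with no model of how the sensors depend on each other, or of how they fail? There are two obstacles.

- Faulty sensors corrupt the inputs of every conditional test. They can therefore hide each other and incriminate healthy sensors.
- A model fitted to healthy data has to be evaluated on faulty data. With $s$ faults, the two distributions can have overlap as small as $e^{-\Omega(s)}$, even after noise is added.

Our first contribution removes both obstacles when the faulty positions are random. For every reference distribution, almost every set of $o(\sqrt d)$ sensors is unable to hide any of its members, whatever values it reports. It can also incriminate only a proportional number of healthy sensors. This gives a short list of suspects and three consistent methods. None of them needs the number of faults, and none restricts the order of the interactions.

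Our second contribution determines how far this extends. The list remains almost complete for any $s=o(d)$ if the predictor error is $\exp(-Cs^2/d)$, and we prove a matching lower bound. We also show that the randomness of the positions cannot be dropped.

Several ingredients are known. Our score is a conditional test in the spirit of [4], implemented by conditional randomization [6]. The accuracy assumption follows the theory of diffusion models [7]. The proofs adapt the pinning argument of Montanari [8] and Raghavendra and Tan [9], randomized smoothing [10], the area theorem of coding theory [11], and the information bound on selection bias of Russo and Zou [12]. The scale $\sqrt d$ is that of the square root law in steganography [13].

## 2 Graph-free Anomaly Localization

Each of $d\ge2$ sensors takes values in a finite set $\mathcal X$. Real-valued sensors are first quantized. We write $[d]=\{1,\dots,d\}$, $K+j=K\cup\{j\}$ and $K-u=K\setminus\{u\}$. Total variation distance is denoted by TV. The letters $C$ and $c$ denote positive absolute constants.

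### 2.1 Problem Definition

The reference distribution $p_A$ is any distribution on $\mathcal X^d$. Let $J$ be the set of faulty sensors and let $I=[d]\setminus J$.

**Assumption 1 (Random Positions, Arbitrary Behavior)** *Each sensor belongs to $J$ independently with probability $\rho=s/d$, where $1\le s<d$. After $J$ is drawn, the target distribution $p_B$ is chosen arbitrarily among the distributions on $\mathcal X^d$ whose marginal on $I$ equals that of $p_A$.*

Thus the faulty sensors may know $J$, observe all healthy readings, and coordinate their outputs.

**Problem 1 (Anomaly Localization)** *Identify $J$ from i.i.d. samples of $p_A$ and $p_B$.*

For an example, let $p_A$ be uniform on a binary linear code with pairwise independent coordinates and short parity checks. Let the faulty sensors output fair coins. The parity checks reveal the faults, but no pairwise marginal changes.

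### 2.2 Predictor Representation of Data

**Noise.** Add a mask symbol $*$, and let $\bar{\mathcal X}=\mathcal X\cup\{*\}$ have size $a\ge3$. The channel $N_t$ replaces each coordinate independently, with probability $1-e^{-t}$, by a uniform element of $\bar{\mathcal X}$. Fix $\delta\in(0,1/2]$. For each observation, our methods draw $t$ uniformly from $[\delta,2\delta]$ and apply $N_t$. We denote noised reference and target observations by $Y$ and $Y^B$. For $K\subseteq[d]$, the vector $y|_K$ is $y$ with all coordinates outside $K$ set to $*$.

**Predictor.** For $X\sim p_A$ and $Y=N_tX$, let $m_i(t,y)$ be the conditional law of $X_i$ given $Y_{-i}=y_{-i}$. We usually omit $t$. A mask carries no information, so $m_i(Y|_K)$ is the law of $X_i$ given $Y_{K-i}$.

We assume that an estimate $\hat m_i$, also a function of $(t,y_{-i})$, has been fitted independently of $J$ and of the samples used below. Its error $\varepsilon$ is defined by

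$$\varepsilon^2=\mathbb E\max_i \mathrm{TV}\big(\hat m_i(Y),m_i(Y)\big)^2 .$$

By Pinsker's inequality, $\varepsilon^2$ is at most half the total excess log-loss of the $d$ predictors. The error is measured only on reference data.

**Tests.** Let $\mathcal F$ be any class of tests $f:\bar{\mathcal X}^d\to\{0,1\}$, with VC dimension $V$. We require closure under masking: if $f\in\mathcal F$, then $y\mapsto f(y|_K)$ is in $\mathcal F$. Define

$$D(K)=\max_{f\in\mathcal F}\big|\mathbb E f(Y^B|_K)-\mathbb E f(Y|_K)\big| .$$

Then $D(K)=0$ for $K\subseteq I$. Fix $h\in(0,1]$, and call a faulty sensor $j$ *visible* if $D(I+j)\ge h$.

A test that reads $r$ sensors loses at most $4r\delta$ of its advantage to the noise. Some such robustness requirement is needed. If one faulty bit reports the parity of all the other, independent and uniform, bits, then every sensor is an equally good suspect.

A *learner* takes two finite samples and returns the largest absolute difference of their empirical means over $\mathcal F$, to within $h/20$. This is a binary classification problem. Our running times count a call to the learner or the predictor as one step.

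## 3 Consistent Localization Methods

We first reduce the $d$ sensors to a shortlist, and then give three ways to recover $J$ exactly. Table 1 summarizes the results. Throughout, we use

$$\kappa=\frac{2a}{\delta},\qquad \gamma=\frac{5\log\kappa}{\delta h^2},\qquad \eta=\frac{h^2}{100a\kappa}.$$

None of these depends on $d$, $s$, $p_A$ or $p_B$.

Table 1: Guarantees for every reference distribution, when $s=o(\sqrt d)$ and $a,\delta,h$ are fixed.

| Method | Faults | Condition | Time | Output |
|---|---|---|---|---|
| Shortlist | Arbitrary | Visibility | Polynomial | $O(s)$ sensors containing $J$ |
| Exact search | Arbitrary | Margin (2) | $2^{O(s)}\mathrm{poly}(d)$ | $J$ |
| Peeling | Arbitrary | Expansion (3) | Polynomial | $J$ |
| Single mask | Local | One-swap margin (4) | Polynomial, no learner | $J$ |

### 3.1 The Shortlist

Fix $i\in K\subseteq[d]$. Form $\tilde Y$ from $Y^B|_K$ by redrawing coordinate $i$: sample a value from $\hat m_i(Y^B|_K)$ and pass it through $N_t$. The score of sensor $i$ is

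$$R_i(K)=\max_{f\in\mathcal F}\big|\mathbb E f(Y^B|_K)-\mathbb E f(\tilde Y)\big| .$$

The learner gives estimates $\hat R_i(K)$ and $\hat D(K)$ from batches of size

$$n\ge C\,\frac{V+\log(d/\alpha)}{h^2},\tag{1}$$

where $\alpha\in(0,1)$ is an error probability. The shortlist is $S(K)=\{i\in K:\hat R_i(K)>h/2\}$. The next theorem is our main result. All proofs are in the Appendix.

**Theorem 1** *Let $p_A$ be arbitrary and suppose $\varepsilon\le\eta$. There is a family of subsets of $[d]$, called regular, which depends only on $p_A,\hat m,\delta,h$ and satisfies*

$$P(J\text{ is regular})\ge1-\Big(\frac{a}{\delta h}\Big)^{C}\frac{s^2}{d}.$$

*For every regular $J$, every admissible $p_B$ and every $K\supseteq I$, the following holds with probability at least $1-\alpha$ under (1). The list $S(K)$ contains every visible faulty sensor in $K$, and $|S(K)|\le\gamma|K\cap J|$.*

Regularity is decided before the behavior of the faults is chosen. Its main content is that the best prediction of one faulty sensor barely changes when the other faulty sensors alter their readings.

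### 3.2 Simple Approach: Exact Search

The analogue of the margin in [1, Theorem 1] is

$$D(K)\ge h\quad\text{for every }K\ne I\text{ with }|K|\ge|I|.\tag{2}$$

We enumerate the subsets $W$ of $S([d])$ by increasing size, and return the first one with $\hat D([d]\setminus W)\le h/2$.

**Corollary 1** *Suppose $\varepsilon\le\eta$, $J$ is regular, and (1) and (2) hold. With probability at least $1-\alpha$, the search returns $J$ after at most $d+(e\gamma)^{|J|}$ calls to the learner.*

A direct search would examine $\binom d{|J|}$ sets. The search above is polynomial for $|J|=O(\log d)$.

### 3.3 Polynomial-Time Methods

Suppose the shortlist contains all faults. The remaining sensors are then healthy, so any suspect that disagrees with them is certainly faulty. Removing these suspects shortens the next list, which gives Algorithm 1.

**Algorithm 1** Peeling

```
let K = {1, ..., d}
repeat
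    draw fresh batches and compute S = S(K)
    W = { i in S : estimated D((K \ S) + i) > h/2 }
    K = K \ W
until W is empty
return the complement of K
```

The method needs that no group of faults can be concealed by discarding a proportional number of healthy sensors. Precisely, for every nonempty $T\subseteq J$ and every $U\subseteq I$ with $|U|\le2\gamma|T|$, we require

$$\max_{j\in T}D\big((I\setminus U)+j\big)\ge h.\tag{3}$$

**Theorem 2** *Suppose $\varepsilon\le\eta$, $J$ is regular, and (1) and (3) hold. With probability at least $1-\alpha$, Algorithm 1 returns $J$ within $2+\log_2(1+|J|)$ rounds. Each round calls the learner at most $2d$ times.*

For ordinary hardware failures, we can remove both (3) and the learner. Call the faults *local* if each $j\in J$ reports $\psi_j(X_j,\omega)$, where $X\sim p_A$ is the true state and the shared randomness $\omega$ is independent of $X$. Stuck, miscalibrated and noisy sensors are local, and so is a coordinated replay of independent old data.

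Let $e_x$ be the indicator vector of a symbol $x$, and let $X^B$ be the target observation before noise. For $u\neq i$, define

$$M_{i,u}=\mathbb E\big[(e_{X^B_i}-\mu)\mu^\top\big],\qquad \mu=\hat m_i\big(Y^B|_{[d]-u}\big).$$

Let $\hat M_{i,u}$ be its sample average, and let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm. The *single mask method* returns

$$\hat J=\Big\{i:\ \min_{u\ne i}\|\hat M_{i,u}\|_1>2h^2/a\Big\}.$$

A sensor is thus acquitted if masking one other sensor makes its residual look normal.

**Theorem 3** *Suppose $\varepsilon\le\eta$, $J$ is regular, and the faults are local. With $\mathcal F$ the class of all tests, suppose that*

$$D\big((I-u)+j\big)\ge h\quad\text{for all }j\in J\text{ and }u\ne j.\tag{4}$$

*Then $n\ge Ca^4h^{-4}\log(d/\alpha)$ target samples give $\hat J=J$ with probability at least $1-\alpha$. The method evaluates the predictor at most $nd^2$ times.*

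Condition (4) follows from (2), and it is the quantitative form of a necessary condition. If the two marginals on $(I-u)+j$ coincide for some $u\in I$, then exchanging $j$ and $u$ gives another explanation of the same size. Hence, for local faults on regular sets, polynomial time requires nothing beyond an identifiability margin.

### 3.4 Many Faulty Sensors

A different argument covers $s$ beyond $\sqrt d$.

**Theorem 4** *Let $p_A$ and $s$ be arbitrary. Suppose (1) holds and*

$$\varepsilon\le\frac{\alpha h}{20}\exp\Big(-\frac{\kappa s^2}{2d}\Big).$$

*With probability at least $1-3\alpha$ over $J$ and the data, $|S([d])|\le\gamma|J|$, and the number of visible faulty sensors outside $S([d])$ is at most*

$$\frac{100\log\kappa}{\alpha h\log(d/s)}\,s .$$

In particular, exact conditionals of any reference distribution give a list of size $O(s)$ that misses only $o(s)$ visible faults, for every $s=o(d)$.

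The learner can be replaced by a second predictor $\hat m^B$, fitted to the target distribution with error at most $h/20$. One then takes $\hat R_i([d])$ to be the sample average of $e^{-t}\,\mathrm{TV}(\hat m_i^B(Y^B),\hat m_i(Y^B))$. Theorem 4 holds for this variant with $\mathcal F$ the class of all tests and with $V$ omitted from (1).

## 4 Lower Bounds

In this section, the sensors are binary, $\delta\le1/10$, $h=1/4$, and $\mathcal F$ is the class of all tests. We first show that Theorem 1 fails for worst-case positions, even if both distributions are known.

**Theorem 5** *Let $r$ divide $d$, with $C\log d\le r\le d/2$. There are $p_A$, $p_B$ and a partition of $[d]$ into blocks of size $r$, such that every block is an admissible faulty set whose members are all visible. Hence any list that contains $J$ with probability at least $1/2$ in each of these cases has expected size at least $d/2$.*

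The next theorem shows that the exponent $s^2/d$ in Theorem 4 is correct.

**Theorem 6** *Let $C\sqrt{d\log d}\le s\le d/20$ and $L=\exp(cs^2/d)$. There is a random instance satisfying Assumption 1, with $(p_A,\hat m)$ independent of $J$, which has two properties.*

1. *With probability at least $1-1/L$, all faulty sensors are visible and both $\hat m$ and $\hat m^B$ have error at most $1/L$.*
2. *Every method that uses at most $L$ samples and $L$ adaptive evaluations of the two predictors returns a set $S$ with $\mathbb E|S\cap J|\le\rho\,\mathbb E|S|+1$.*

Such a method does essentially no better than guessing. For predictors with inverse-polynomial error, the tolerable number of faults is therefore $\sqrt d$ up to a logarithmic factor. Theorem 6 concerns access through samples and predictors, as in the variant of Section 3.4. It does not cover methods with an additional learner oracle.

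## 5 Conclusion

We showed that, for faults at random positions, consistent localization reduces to prediction and classification for every reference distribution. The cost of fitting the predictor depends on the distribution and is not bounded here. Our constants are not optimized, and we report no experiments. Exact recovery beyond $\sqrt d$ faults from exact conditionals remains open, as does the smallest possible factor in (3).

## Appendix: Proofs

We use Hoeffding's inequality, the bounded differences inequality, and three other standard facts [14].

- Pinsker's inequality states that $\mathrm{TV}^2\le\mathrm{KL}/2$.
- The entropy inequality states that $\mathbb E_Q G\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^G$.
- With probability at least $1-\alpha$, all empirical means over $\mathcal F$ have error at most $C\sqrt{(V+\log(2/\alpha))/n}$.

By the last fact and (1), with probability at least $1-\alpha$, all estimates $\hat R$ and $\hat D$ used in at most $d+1$ rounds have error at most $h/10$. We work on this event whenever the learner is used.

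Given $J$, couple $X\sim p_A$ and $X^B\sim p_B$ so that $X^B_I=X_I$. Use the same $t$ for both, the same noise on $I$, and independent noise on $J$. Then $Y^B_I=Y_I$.

A *corruption* is a random vector $Y'$ such that $Y'_I=Y_I$ and $Y'_J$ is conditionally independent of $Y_I$ given $(t,X)$. Examples are $Y$, $Y|_I$, and $Y^B|_K$ for $K\supseteq I$.

For $t\le1$, every output symbol of $N_t$ has probability at least $t/(2a)$. For $t\in[\delta,2\delta]$, this is at least $1/\kappa$.

### A.1 The Influence of a Random Set

Let $\omega$ be a random parameter independent of $J$. Let $\nu_\omega$ be a product law on $\bar{\mathcal X}^d$ whose one-coordinate probabilities are all at least $1/k$. Let $\phi_\omega$ map $\bar{\mathcal X}^d$ into a Euclidean space, and put $\sigma^2=\mathbb E\|\phi\|^2$.

Write $\phi=\sum_{A\subseteq[d]}\phi_A$ for the orthogonal Hoeffding decomposition under $\nu_\omega$. Here $\phi_A$ depends only on $y_A$, and the conditional mean of $\phi$ given $y_J$ is $\sum_{A\subseteq J}\phi_A$. Define

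$$w_A^2=\mathbb E\|\phi_A\|^2,\qquad c_A=k^{|A|/2}w_A,\qquad Z=\sum_{\emptyset\ne A\subseteq J}c_A .$$

Then $\sum_Aw_A^2=\sigma^2$. Every value of $y_A$ has probability at least $k^{-|A|}$, so

$$\mathbb E_\omega\max_y\|\phi_A(y)\|\le c_A .\tag{5}$$

**Lemma 1**

*(a) $\mathbb E_J[c_\emptyset+Z]\le\sigma e^{ks^2/(2d)}$.*

*Suppose further that $\sigma\le1$, $0<\zeta\le1$ and $k^2s^2/d\le\zeta^2/800$. Then:*

*(b) $P(Z>\zeta)\le Ck\rho/\zeta^2$.*

*(c) $P\big(J\neq\emptyset\text{ and }Z-c_{\{u\}}>\zeta\text{ for all }u\in J\big)\le C(k\rho/\zeta^2)^2$.*

*Proof.* Let $b=\rho\sqrt k$. We have $\mathbb E[c_\emptyset+Z]=\sum_Ab^{|A|}w_A$. By Cauchy–Schwarz, this is at most $\sigma(1+b^2)^{d/2}$, which proves (a).

Let $\xi_i$ be the indicator of $i\in J$. Expanding around $\rho$ gives

$$c_\emptyset+Z=\sum_B\ell_B\prod_{i\in B}(\xi_i-\rho),\qquad \ell_B=k^{|B|/2}\sum_{A\supseteq B}b^{|A\setminus B|}w_A\ge0 .$$

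The vector $\big((2k)^{-|B|/2}\ell_B\big)_B$ is the image of $(w_A)_A$ under the $d$-th tensor power of the map $(x,y)\mapsto(x+by,\,y/\sqrt2)$. This map has squared norm at most $1+2b^2$, because $(x+by)^2\le(1+2b^2)(x^2+y^2/2)$. Therefore

$$\sum_B(2k)^{-|B|}\ell_B^2\le(1+2b^2)^d\le2 .\tag{6}$$

Let $Z_{\ge r}$ be the part of the expansion with $|B|\ge r$. Since $2k\rho\le1$, orthogonality and (6) give $\mathbb EZ_{\ge r}^2\le2(2k\rho)^r$.

Put $\theta=(e^{ks^2/d}-1)^{1/2}$, so that $\sqrt k\,\theta\le\zeta/20$. Cauchy–Schwarz gives

$$\mathbb EZ\le\theta,\qquad \ell_{\{u\}}-c_{\{u\}}\le\sqrt k\,\theta .$$

Chebyshev's inequality applied to $Z_{\ge1}$ now proves (b).

For (c), let $G=\sum_u\ell_{\{u\}}\xi_u$. By (6), $\sum_u\ell_{\{u\}}^2\le4k$. Hence $\mathbb EG\le2\theta\le\zeta/10$ and $\mathrm{Var}\,G\le4k\rho$. It follows that $P(G>\zeta/4)\le Ck\rho/\zeta^2$.

Let $u$ be the first index at which the partial sums of $G$ exceed $\zeta/4$. If there is none, let $u$ be any element of $J$. The terms after the first crossing are independent of the earlier ones, so

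$$P(J\neq\emptyset,\ G-\ell_{\{u\}}>\zeta/2)\le P(G>\zeta/4)^2 .$$

Also $P(|Z_{\ge2}|>\zeta/4)\le128k^2\rho^2/\zeta^2$. Outside these two events, the identity $Z=\mathbb EZ+G-\mathbb EG+Z_{\ge2}$ gives

$$Z-c_{\{u\}}\le\theta+\zeta/2+\sqrt k\,\theta+\zeta/4\le\zeta .\qquad\square$$

We mostly use the *standard choice*, in which $\omega=(t,X)$ and $\nu_\omega$ is the law of $N_tX$. For every corruption $Y'$, we then have

$$\mathbb E[\phi(Y')\mid\omega,Y'_J]=\sum_{A\subseteq J}\phi_A(Y'),\qquad\text{so}\qquad\|\mathbb E\phi(Y')-\mathbb E\phi(Y)\|\le Z .\tag{7}$$

### A.2 Regular Sets

Let $\Phi_i(y)=(e_{X_i}-m_i(y))\,m_i(y)^\top$. We call $J$ *regular* if it has the following three properties.

- **(R1)** Every corruption satisfies $\mathbb E\max_i\mathrm{TV}(\hat m_i(Y'),m_i(Y'))\le2\eta$.
- **(R2)** Every corruption and every $j\in J$ satisfy $\mathbb E\,\mathrm{TV}(m_j(Y'),m_j(Y))\le4\eta$.
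- **(R3)** If $J\neq\emptyset$, each $i\in I$ has a $u\in J$ such that $\|\mathbb E\Phi_i(Y')\|_1\le4\eta$ for every corruption with $Y'_u=*$.

**Lemma 2** *If $\varepsilon\le\eta$, then $J$ is regular with probability at least $1-(a/(\delta h))^Cs^2/d$.*

*Proof.* Set $\tau=\delta\eta^2/\log a$, $k=2a/\tau$ and $\zeta=\eta/a$. Then $k\ge\kappa$, and both $k$ and $1/\zeta$ are polynomial in $a/(\delta h)$. We may assume $k^2s^2/d\le\zeta^2/800$, since otherwise the claim is vacuous.

*Property (R1).* Use the standard choice with $\phi=\max_i\mathrm{TV}(\hat m_i,m_i)$. We have $\mathbb E\phi(Y)\le\eta$. By (7) and Lemma 1(b), (R1) fails with probability at most $Ck\rho/\zeta^2$.

*Property (R2).* Fix $j$. We first show that $m_j$ is close to its smoothed version

$$\bar m_j(t,y)=\mathbb E\,m_j(t+\tau,N_\tau y).$$

Let $H(t)\in[0,\log a]$ be the conditional entropy of $X_j$ given $(N_tX)_{-j}$. Since $N_\tau N_t=N_{t+\tau}$, for each fixed $t$ we have

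$$\mathbb E\,\mathrm{KL}\big(m_j(t,Y)\,\|\,m_j(t+\tau,N_\tau Y)\big)=H(t+\tau)-H(t).$$

The average of the right side over $t\in[\delta,2\delta]$ telescopes to at most $\tau\log a/\delta=\eta^2$. Pinsker's inequality and convexity give

$$\mathbb E\,\mathrm{TV}(m_j(Y),\bar m_j(Y))\le\eta .\tag{8}$$

We now apply Lemma 1(b) twice. First use the standard choice with $\phi=\mathrm{TV}(m_j,\bar m_j)$. If the resulting $Z$ is at most $\zeta$, then (7) and (8) show that every corruption satisfies

$$\mathbb E\,\mathrm{TV}(m_j(Y'),\bar m_j(Y'))\le2\eta .\tag{9}$$

Next take $\omega=(t,Y)$, let $\nu_\omega$ be the law of $N_\tau Y$, and let $\phi=m_j(t+\tau,\cdot)$. Then $\phi_\emptyset=\bar m_j(Y)$. Since $Y'$ agrees with $Y$ on $I$, the vector $\bar m_j(Y')$ is an average of values of $\sum_{A\subseteq J}\phi_A$. If this second $Z$ is at most $\zeta$, then (5) gives

$$\mathbb E\,\mathrm{TV}(\bar m_j(Y'),\bar m_j(Y))\le\sqrt a\,\zeta\le\eta .\tag{10}$$

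Adding (8), (9) and (10) proves (R2) for $j$.

Both functions $\phi$ ignore coordinate $j$, so both variables $Z$ are independent of the event $j\in J$. A union bound over $j$ shows that (R2) fails with probability at most $d\rho\cdot Ck\rho/\zeta^2$.

*Property (R3).* Use the standard choice with $\phi=\Phi_i/2$ and the Frobenius norm, so that $\sigma\le1$. By Lemma 1(c), except with probability $Cd(k\rho/\zeta^2)^2$, either $J$ is empty or every $i$ has a $u\in J$ with $Z-c_{\{u\}}\le\zeta$.

Let $Y'$ be a corruption with $Y'_u=*$, and compare it with the corruption $Y|_I$. In (7), the terms $A=\emptyset$ and $A=\{u\}$ are the same for both. Hence

$$\|\mathbb E\Phi_i(Y')-\mathbb E\Phi_i(Y|_I)\|_F\le4\zeta .$$

The second expectation is zero, because $m_i(Y|_I)$ is the conditional mean of $e_{X_i}$ given $(t,Y_{I-i})$. Finally, $\|\cdot\|_1\le a\|\cdot\|_F$.

The three failure probabilities sum to at most $Ck^2\zeta^{-4}s^2/d$. $\square$

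### A.3 An Information Budget

The next lemma limits how many conditional laws a set of sensors can change. It holds for every set.

**Lemma 3** *Let $P$ and $Q$ be laws on $\mathcal X^K$ with the same marginal outside $T\subseteq K$. Let $P_t$ and $Q_t$ be their images under $N_t$. Let $P_{t,i}(y)$ and $Q_{t,i}(y)$ be the conditional laws of coordinate $i$ given the other coordinates. For $t$ uniform on $[\delta,2\delta]$ and $y\sim Q_t$,*

$$\sum_{i\in K}\mathbb E\,\mathrm{TV}\big(Q_{t,i}(y),P_{t,i}(y)\big)^2\le\frac{|T|\log\kappa}{2\delta}.$$

*Proof.* Let $F_t(A)$ be the KL divergence of the marginal of $Q_t$ on $A$ from that of $P_t$. Let $W$ be the random set of coordinates replaced by $N_v$. Convexity of KL gives

$$F_{t+v}(K)\le\mathbb E_WF_t(K\setminus W),$$

with equality at $v=0$. Differentiating there and using the chain rule, we obtain

$$-\frac{d}{dt}F_t(K)\ge\sum_{i\in K}\big(F_t(K)-F_t(K-i)\big)=\sum_{i\in K}\mathbb E_{Q_t}\mathrm{KL}(Q_{t,i}\|P_{t,i}).$$

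The marginals of $P_\delta$ and $Q_\delta$ agree outside $T$, and $P_\delta(y_T\mid y_{K\setminus T})\ge\kappa^{-|T|}$. Hence $F_\delta(K)\le|T|\log\kappa$. Integrate over $[\delta,2\delta]$ and apply Pinsker's inequality. $\square$

### A.4 Proofs of Theorem 1, Corollary 1 and Theorem 2

*Proof of Theorem 1.* The probability bound is Lemma 2. Fix $K\supseteq I$, and put

$$Y'=Y^B|_K,\qquad \bar\varepsilon=\mathbb E\max_i\mathrm{TV}(\hat m_i(Y'),m_i(Y')),\qquad \Delta_j=\mathbb E\,\mathrm{TV}(m_j(Y'),m_j(Y)).$$

Let $P$ and $Q$ be the marginals of $p_A$ and $p_B$ on $K$. Then $P_{t,i}=N_tm_i(Y')$, and so

$$R_i(K)\le\mathbb E\,\mathrm{TV}\big(Q_{t,i},N_t\hat m_i(Y')\big)\le\mathbb E\,\mathrm{TV}(Q_{t,i},P_{t,i})+\bar\varepsilon .\tag{11}$$

Suppose $\bar\varepsilon\le h/20$, as (R1) ensures. Every $i\in S(K)$ has $R_i(K)>0.4h$, and hence $\mathbb E\,\mathrm{TV}(Q_{t,i},P_{t,i})>h/3$. Lemma 3 with $T=K\cap J$ gives $|S(K)|\le\gamma|K\cap J|$.

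Now let $j\in K\cap J$. By closure under masking, some $f\in\mathcal F$ reads only $I+j$ and satisfies $|\mathbb Ef(Y')-\mathbb Ef(Y)|=D(I+j)$.

The vectors $Y$ and $\tilde Y$ agree on $I$. The value $\mathbb Ef(Y)$ is obtained by drawing coordinate $j$ from $N_tm_j(Y)$. The value $\mathbb Ef(\tilde Y)$ is obtained by drawing it from $N_t\hat m_j(Y')$. These values differ by at most $\Delta_j+\bar\varepsilon$. Therefore

$$R_j(K)\ge D(I+j)-\Delta_j-\bar\varepsilon .\tag{12}$$

If $j$ is visible, then (R1) and (R2) give $\hat R_j(K)\ge0.9h-6\eta>h/2$. $\square$

*Proof of Corollary 1.* Condition (2) makes every fault visible, so $J\subseteq S([d])$. The set $W=J$ passes the test, because $D(I)=0$. By (2), every other $W$ with $|W|\le|J|$ fails it. A set of size at most $\gamma|J|$ has at most $(e\gamma)^{|J|}$ subsets of size at most $|J|$. $\square$

*Proof of Theorem 2.* We show by induction that $K\supseteq I$ in every round. Let $T=K\cap J$. Condition (3) makes every fault visible, so Theorem 1 gives $T\subseteq S$ and $|S|\le\gamma|T|$. Thus $K\setminus S=I\setminus U$, where $U=S\cap I$.

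For healthy $i$, we have $D((K\setminus S)+i)=0$. No healthy sensor is therefore removed.

Let $T'\subseteq T$ consist of the faults that are not removed. Every $j\in T'$ has $D((I\setminus U)+j)<h$. If $T'$ is nonempty, then (3) forces

$$2\gamma|T'|<|U|\le\gamma|T|.$$

Each round therefore removes more than half of the remaining faults. Once none remain, $S$ is empty and the algorithm stops. $\square$

### A.5 Proof of Theorem 3

For probability vectors $\mu,\mu'$ and any symbol $x$,

$$\|(e_x-\mu)\mu^\top-(e_x-\mu')\mu'^\top\|_1\le6\,\mathrm{TV}(\mu,\mu').\tag{13}$$

We also use the following *masking bound*. For $u\in I$ and given $t$, the event $Y_u=*$ has probability at least $1/\kappa$. It is independent of $X$, $X^B$ and the other noised coordinates. Masking $u$ in $Y$ and $Y^B$ therefore increases the expectation of any nonnegative function by a factor of at most $\kappa$.

*Healthy sensors.* Let $i\in I$. If $J\ne\emptyset$, take $u$ from (R3). Then $Y^B|_{[d]-u}$ is a corruption, and (R1), (R3) and (13) give $\|M_{i,u}\|_1\le16\eta$.

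If $J=\emptyset$, the matrix defined with $m_i$ in place of $\hat m_i$ is zero for every $u$. The masking bound then gives $\|M_{i,u}\|_1\le6\kappa\eta$. In both cases, some $u$ has $\|M_{i,u}\|_1<h^2/a$.

*Faulty sensors.* Let $j\in J$ and $u\ne j$, and put $\mu=m_j(Y|_{I-u})$. By (R1) and two uses of (R2), every corruption satisfies

$$\mathbb E\,\mathrm{TV}\big(\hat m_j(Y'),m_j(Y|_I)\big)\le10\eta .$$

For $u\in J$, apply this to $Y'=Y^B|_{[d]-u}$. For $u\in I$, apply it to $Y'=Y^B$ and use the masking bound. In both cases,

$$\mathbb E\,\mathrm{TV}\big(\hat m_j(Y^B|_{[d]-u}),\mu\big)\le10\kappa\eta .$$

By (13), $M_{j,u}$ is within $60\kappa\eta=0.6h^2/a$ of $M^*=\mathbb E[(e_{X_j^B}-\mu)\mu^\top]$.

The fault is local, so $X^B_j$ is obtained from $X_j$ through a stochastic matrix. Let $B$ be this matrix minus the identity. Its entries lie in $[-1,1]$, and

$$\mathbb E[e_{X_j^B}-\mu\mid t,Y_{I-u}]=B\mu .$$

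Hence $M^*=B\,\mathbb E[\mu\mu^\top]$. The same identity and (4) give $h\le\frac12\mathbb E\|B\mu\|_1$. Therefore

$$\frac{4h^2}{a}\le\mathbb E\|B\mu\|_2^2=\langle M^*,B\rangle\le\|M^*\|_1 ,$$

and $\|M_{j,u}\|_1\ge3.4h^2/a$.

*Sampling error.* The matrices being averaged have Frobenius norm at most $\sqrt2$. The bounded differences inequality and a union bound give, with probability at least $1-\alpha$,

$$\max_{i,u}\|\hat M_{i,u}-M_{i,u}\|_1\le Ca\sqrt{\log(d/\alpha)/n}\le h^2/a .$$

The threshold $2h^2/a$ thus separates $I$ from $J$. $\square$

### A.6 Proof of Theorem 4

Take $K=[d]$. It suffices to treat $p_B$ as a deterministic function of $J$. From now on, expectations include $J$. We claim that

$$\mathbb E\sum_{j\in J}\Delta_j\le\frac{32\,s\log\kappa}{\log(1/\rho)}.\tag{14}$$

We first deduce the theorem. Apply Lemma 1(a) with the standard choice, $k=\kappa$ and $\phi=\max_i\mathrm{TV}(\hat m_i,m_i)$. It gives $\mathbb E\bar\varepsilon\le\varepsilon e^{\kappa s^2/(2d)}$. Thus $\bar\varepsilon\le h/20$ with probability at least $1-\alpha$, and the size bound follows from (11) as before. By (12), a visible fault outside the list has $\Delta_j\ge0.35h$. Markov's inequality and (14) then bound the number of such faults.

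The variant with two predictors estimates the middle term of (11) to within $h/10$. That term is at least $R_i(K)$, so it obeys both bounds used above.

It remains to prove (14). It is trivial when $\rho>\kappa^{-8}$, so assume $\rho\le\kappa^{-8}$.

*Step 1: few predictions change.* Given $J$, let $Y'$ be the noised version of any law $Q$ whose marginal on $I$ is that of $p_A$. Apply Lemma 3 twice: once with $P=p_A$, and once with $P$ equal to that marginal times a point mass on $J$. For $i\in I$, the two conditional laws $P_{t,i}$ are $N_tm_i(Y')$ and $N_tm_i(Y'|_I)$.

On one coordinate, $N_t$ multiplies TV by exactly $e^{-t}\ge1/e$. The triangle inequality and Cauchy–Schwarz therefore give, conditionally on $J$,

$$\sum_{i\in I}\mathbb E\,\mathrm{TV}\big(m_i(Y'),m_i(Y'|_I)\big)\le2e\sqrt{\frac{d|J|\log\kappa}{2\delta}}.$$

Let $Y'$ and $Y''$ be two such vectors that agree on $I$. Bound the terms with $i\in J$ by 1, and average over $J$. This gives

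$$\mathbb E\sum_{i=1}^d\mathrm{TV}\big(m_i(Y'),m_i(Y'')\big)\le9d\sqrt{\frac{\rho\log\kappa}{\delta}}\le d\rho^{1/4}.\tag{15}$$

*Step 2: decoupling.* Split $J$ into $J_1$ and $J_2$ by independent fair coins. Let $Y^M$ equal $Y^B$ on $J_1$ and $Y$ elsewhere. Put

$$g_i=\mathrm{TV}(m_i(Y),m_i(Y^M)),\qquad g_i'=\mathrm{TV}(m_i(Y^M),m_i(Y^B)).$$

Both sequences satisfy (15). Since $m_j$ ignores coordinate $j$, neither $g_j$ nor $g'_j$ depends on the coin of $j$. Hence

$$\mathbb E\sum_{j\in J}\Delta_j\le2\,\mathbb E\sum_{j\in J_2}g_j+2\,\mathbb E\sum_{j\in J_1}g'_j .\tag{16}$$

*Step 3: the changes cannot be aimed at $J$.* The sequence $g'$ is a function of $O=(t,J_2,Y^M,Y^B_{J_2})$. Introduce a comparison law under which $(t,J_1,J_2)$ is unchanged and, given these variables, $Y^M$ has the noised reference law and $Y^B_{J_2}$ is independent and uniform on $\bar{\mathcal X}^{J_2}$.

Under both laws, $Y^M$ has the same marginal outside $J_1$. The density of the true law of $(J_1,O)$ with respect to the comparison law is therefore at most $\kappa^{|J_1|}a^{|J_2|}\le\kappa^{|J|}$. So their KL divergence is at most $s\log\kappa$.

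Under the comparison law and given $O$, the events $i\in J_1$ are independent, each with probability at most $\rho$. Since $g_i'\in[0,1]$, for every $\lambda>0$ the variable

$$\exp\Big(\lambda\sum_{j\in J_1}g_j'-\rho e^\lambda\sum_{i=1}^dg_i'\Big)$$

has comparison mean at most 1. Take $\lambda=\frac14\log(1/\rho)$. The entropy inequality and (15) give

$$\lambda\,\mathbb E\sum_{j\in J_1}g_j'\le s\log\kappa+s\le2s\log\kappa .$$

The sequence $g$ is a function of $(t,J_1,Y,Y^B_{J_1})$. Make $Y^B_{J_1}$ uniform under the comparison law, so that the density is at most $a^{|J_1|}$. The same argument then gives the same bound for $\sum_{j\in J_2}g_j$. Substituting both bounds into (16) proves (14). $\square$

### A.7 Proof of Theorem 5

All sensors in block $l$ report a common bit $z_l$. Under $p_A$, these bits are independent and uniform. Under $p_B$, they are uniform subject to even parity. Removing any one block makes the two laws equal, so every block is an admissible faulty set.

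Let $J$ be a block and let $j\in J$. Consider the test that decodes every other block by majority, reads the remaining bit from sensor $j$, and accepts if the parity is even. It reads a mask at $j$ as 0.

We have $e^{-t}\ge0.81$ and $r\ge C\log d$, so all majorities are correct with probability at least $0.99$. The test accepts with probability at least $0.80$ under $p_B$, and at most $0.51$ under $p_A$. Thus $j$ is visible.

The data have the same law whichever block is faulty. The list must therefore contain each block with probability at least $1/2$. $\square$

### A.8 Proof of Theorem 6

Take $\mathcal X=\{\pm1\}$, and read $*$ as 0 in inner products. Call a probability *negligible* if it is at most $\mathrm{poly}(d,L)\,e^{-c's^2/d}$, for an absolute constant $c'>0$. With $c$ small and $C$ large in the theorem, every negligible probability below is at most $(dL)^{-4}$. The event $|J|>d/10$ has negligible probability.

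*Construction.* For $1\le l\le\lceil e^{d/100}\rceil$, draw independent uniform vectors $v_l,w_l\in\{\pm1\}^d$. Let $x_l$ equal $v_l$ on $I$ and $w_l$ on $J$. For a uniform index $l$, let $p_A$ be the law of $v_l$ and let $p_B$ be the law of $x_l$. Say that

- $l$ *A-accepts* $y$ if $\langle y,v_l\rangle\ge d/2$ and $\langle y,w_l\rangle\le s/8$;
- $l$ *B-accepts* $y$ if $\langle y,x_l\rangle\ge d/2$ and $\langle y,w_l\rangle>s/8$.

The predictor $\hat m_i$ first masks coordinate $i$. It returns the point mass at $v_{l,i}$ for the smallest A-accepting index $l$, and the uniform law if there is none. Define $\hat m^B_i$ in the same way, with B-acceptance and $x_{l,i}$.

*Accuracy.* Consider a noised sample of $v_l$, with one coordinate masked. Its inner product with $v_l$ has mean at least $0.8d$, and its inner product with $w_l$ has mean zero. Any other index accepts it with probability at most $e^{-d/8}$. By Hoeffding's inequality, $l$ is the only A-accepting index, except with negligible probability.

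For a noised sample of $x_l$, the inner product with $w_l$ has independent terms given $t$, once we average over $J$. Its mean is at least $s/2$. Hence $l$ is the only B-accepting index, except with negligible probability.

We have $\mathrm{TV}(\hat m_i,m_i)\le P(\hat m_i\ne e_{X_i}\mid t,Y_{-i})$, and likewise for the target predictor. Both squared errors therefore have negligible mean over the instance. Markov's inequality gives the accuracy claimed in part 1.

*Visibility.* For $j\in J$, use the test that accepts when $\hat m_j(y|_I)$ is the point mass at $y_j$. If $|J|\le d/10$, the calculation above shows that $y|_I$ identifies $l$, except with negligible probability. By Markov's and Hoeffding's inequalities, two facts hold outside a negligible set of instances:

- this identification fails with probability at most $0.01$;
- for every $j$, at least a $0.4$ fraction of the indices have $w_{l,j}\ne v_{l,j}$.

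The advantage of the test is then at least $0.81\cdot0.4-0.02>1/4$. This completes part 1.

*Indistinguishability.* The indices of the samples are distinct, except with negligible probability. Given distinct indices, the samples are independent uniform vectors, and they are independent of $J$.

Consider an ideal run, in which the predictors use only the sampled indices. A reference sample A-accepts $y$ exactly when its inner product with $y$ is at least $d/2$. A target sample B-accepts $y$ under the same rule. Nothing else accepts. The queries and the output of this run are independent of $J$ and of all unrevealed randomness.

Fix a query $y$ of the ideal run, with the predicted coordinate masked. Real and ideal acceptance can differ in three ways.

1. An unsampled index accepts. This has probability at most $2e^{-d/8}$ for each index.
2. The index $l$ of a reference sample has $\langle y,w_l\rangle>s/8$. Since $w_l$ is independent of $y$, this has probability at most $e^{-s^2/(128d)}$.
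3. The index $l$ of a target sample has $\langle y,w_l\rangle\le s/8$, while $\langle y,x_l\rangle$ or $\langle y,v_l\rangle$ is at least $d/2$.

In the third case, $|J|\le d/10$ implies $\langle y,x_l\rangle\ge d/4$. Given the ideal run, the coordinates of $w_l$ are independent with means $\rho x_{l,i}$. Whenever $\langle y,x_l\rangle\ge d/4$, the variable $\langle y,w_l\rangle$ thus has conditional mean at least $s/4$. It is at most $s/8$ with probability at most $e^{-s^2/(128d)}$.

A union bound over queries and indices shows that the two runs coincide, except with negligible probability. In the ideal run, $\mathbb E|S\cap J|=\rho\,\mathbb E|S|$. Since $|S|\le d$, part 2 follows. $\square$
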